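# Gaussian approximation for extrinsic local regression without regularity of the projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extrinsic local regression smooths manifold-valued responses in an ambient Euclidean space and then takes a nearest point of the manifold. The central limit theorem of Lin, St. Thomas, Zhu and Dunson for this estimator requires the nearest point to be unique and to depend smoothly on the conditional mean. We remove both requirements and bound the approximation error in finite samples. For bounded responses with nonsingular covariance in an arbitrary closed subset of $\mathbb R^D$, the law of the estimator is within $O(N^{-1/2})$ of a projected Gaussian law, where $N$ is the local sample size. The bound holds simultaneously for all centerings and scalings, and involves no curvature, reach or eigengap. For well-conditioned responses it has order $D\sqrt{\log(2D)/N}$, and an example attains $D/\sqrt N$. We also find the local minimax order of the integrated squared error on spheres, planar shape spaces, Stiefel manifolds and Grassmannians, including models whose mean passes through singularities of the projection.

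**Keywords:** Berry–Esseen bound; Convex function; Local regression; Manifold-valued data; Medial axis; Minimax rate.

## 1. Introduction

Directions, landmark shapes, orthonormal frames and subspaces are familiar kinds of data that cannot be averaged within their own sample space. The extrinsic approach embeds that space in $\mathbb R^D$, averages there, and returns to the sample space by a nearest-point projection. Its large sample theory for i.i.d. data goes back to Hendriks and Landsman (1998) and Bhattacharya and Patrangenaru (2005).

Lin et al. (2017) carried this approach over to regression on an $m$-dimensional covariate. Their main result, Theorem 4.1 together with its local polynomial version Theorem 4.4, establishes asymptotic normality when the projection is unique and continuously differentiable near the conditional mean. They also obtain the rate $n^{-4/(m+4)}$ for the mean integrated squared error (MISE), and leave open whether it is minimax.

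Regularity of the projection is a serious restriction in regression, because the conditional mean moves with the covariate. Suppose, for instance, that the mean direction of a circular response winds once as the covariate goes around a disc. A continuous conditional mean must then vanish inside the disc. The projection is discontinuous there, and its derivative is unbounded nearby.

Later work has developed in several directions. Convergence rates for metric-space responses are given by Petersen and Müller (2019), Chen and Müller (2022) and Schötz (2022), under growth conditions on the Fréchet function. Im and Kurisu (2026) obtain nonasymptotic bounds for a robust estimator, with a pointwise lower bound on a Gaussian submodel. Chouaf and Liu (2026) prove a central limit theorem for intrinsic kernel regression under a support condition that makes the Hessian nondegenerate. For a single mean, it is known that loss of regularity can produce non-Gaussian limits (Eltzner and Huckemann, 2019), almost arbitrary rates (Schötz, 2019), and failure of uniform consistency (Hundrieser et al., 2024).

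The available quantitative normal approximations do not directly cover these situations. The bounds of Shao and Zhang (2022) and Cai et al. (2026) for nonlinear statistics need a linear term with a small remainder. Bounds over convex sets (Bentkus, 2003; Fang and Koike, 2024; Zhilova, 2026) do not apply to the generally nonconvex preimages of a projection. Wasserstein bounds (Zhai, 2018; Bonis, 2020) pass through Lipschitz maps, whereas a projection may jump.

We show that the smoothed response can nevertheless be replaced by a Gaussian vector *inside the projection*, at the classical Berry–Esseen rate. The bound is uniform over all closed sets, all positions of the mean and all scales of observation. To our knowledge, no such bound was available even in fixed dimension. The only geometric fact used is that a nearest point is a subgradient of a convex function. In exchange for dropping regularity we require a nonsingular covariance, which cannot be avoided in this generality. Convexity also yields matching bounds for the MISE.

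Section 2 sets up the estimator and the distance between laws. Section 3 works out the standard response spaces. Section 4 states the theorems, which are proved in the Appendix.

## 2. Extrinsic local regression on closed sets

Let $J:M\to\mathbb R^D$ be an embedding with closed image $\widetilde M$. We identify each point with its image and take $\mathbb R^D$ to be the affine hull of $\widetilde M$. Unless stated otherwise, $\widetilde M$ may be any closed set with more than one point. The data $(x_i,y_i)$, $i=1,\dots,n$, are independent copies of $(X,Y)\in\mathbb R^m\times\widetilde M$. Write
$$\mu(x)=E(Y\mid X=x),\qquad \Sigma(x)=\operatorname{Cov}(Y\mid X=x).$$

Fix a Borel map $\mathcal P$ that sends each point of $\mathbb R^D$ to a nearest point of $\widetilde M$, with ties broken arbitrarily. The extrinsic regression function is $F(x)=\mathcal P(\mu(x))$. Given weights $w_i$ that depend only on $x$ and the design, its estimator is
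$$\widehat F_E(x)=\mathcal P(\widehat F(x)),\qquad \widehat F(x)=\sum_{i=1}^n w_iy_i. \tag{2.1}$$

The principal choice of weights is the local polynomial fit of degree $p$, with kernel $K$ and bandwidth $H=\operatorname{Diag}(h_1,\dots,h_m)$. Put $N=nh_1\cdots h_m$ and $t_i=H^{-1}(x_i-x)$, and let $\pi(t)$ be the vector of monomials of degree at most $p$. Then
$$w_i=\frac1N\pi(0)^T\Lambda^{-1}\pi(t_i)K(t_i),\qquad \Lambda=\frac1N\sum_i\pi(t_i)\pi(t_i)^TK(t_i). \tag{2.2}$$
We set $w_i=1/n$ if $\Lambda$ is singular. The case $p=0$ is the kernel estimator.

Conditionally on the design, let $G$ be the Gaussian vector with the same mean and covariance as $\widehat F(x)$:
$$G\sim N(\widetilde\mu,V),\qquad \widetilde\mu=\sum_iw_i\mu(x_i),\qquad V=\sum_iw_i^2\Sigma(x_i).$$

We use the following classical observation (Asplund, 1973). The function
$$\Phi(z)=\sup_{y\in\widetilde M}\{\langle z,y\rangle-\|y\|^2/2\}$$
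is finite and convex, and the supremum is attained at $\mathcal P(z)$. Therefore
$$\mathcal P(z)\in\partial\Phi(z),\qquad \langle\mathcal P(z)-\mathcal P(z'),z-z'\rangle\ge0. \tag{2.3}$$

The estimator can fluctuate at very different rates, so we compare laws at all scales at once. Call $\phi:\mathbb R^D\to\mathbb R$ a *test function* if, for some $r>0$, it is $1/r$-Lipschitz and vanishes outside some ball of radius $r$. In particular $|\phi|\le1$. For random vectors $U,U'$ define
$$\mathsf d(U,U')=\sup_\phi|E\phi(U)-E\phi(U')|,$$
where the supremum is over all test functions.

**Remark 2.1.** The distance $\mathsf d$ is unchanged by a common translation or dilation. Thus, if $\mathsf d(U_n,U_n')\to0$, then for *every* choice of $a_n$ and $s_n>0$ the vectors $(U_n-a_n)/s_n$ and $(U_n'-a_n)/s_n$ have the same weak limit whenever either has one. Radial test functions also give
$$P(\|U-a\|\le r)\le P(\|U'-a\|\le(1+\theta)r)+2\,\mathsf d(U,U')/\theta$$
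for all $a\in\mathbb R^D$, $r>0$ and $0<\theta\le1$.

## 3. Examples and applications

The risk of the estimator will be governed by the modulus
$$\omega(z,t)=\operatorname{diam}\{\mathcal P(z+v):\|v\|<t\}.$$
Fix $z$, and put $y_0=\mathcal P(z)$ and $g(y)=(\|y-z\|^2-\|y_0-z\|^2)/2$. In Examples 3.1–3.3 the norm is constant on $\widetilde M$, so $g(y)=\langle z,y_0-y\rangle$. In each we find a gap $\kappa(z)\ge0$ such that
$$g(y)\ge\kappa(z)\|y-y_0\|^2/2\qquad(y\in\widetilde M), \tag{3.1}$$
with equality at some point at each distance $r\le1$ from $y_0$.

**Example 3.1.** On the sphere $S^d$, $d\ge1$, we have $z=\|z\|y_0$. Hence (3.1) is an identity with $\kappa(z)=\|z\|$.

**Example 3.2.** Represent a real or complex Grassmannian by orthogonal projectors of rank $k$. Complex projectors of rank one give the planar shape spaces. Diagonalize $z$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, so that $y_0$ projects onto the first $k$ basis vectors. Then
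$$g(y)=\sum_{i\le k}\lambda_i(1-y_{ii})-\sum_{i>k}\lambda_iy_{ii},\qquad \frac{\|y-y_0\|^2}{2}=\sum_{i\le k}(1-y_{ii})=\sum_{i>k}y_{ii}.$$
Thus $\kappa(z)=\lambda_k-\lambda_{k+1}$. Rotating the $k$th basis vector toward the next one gives equality.

**Example 3.3.** On the Stiefel manifold of $k$-frames in $\mathbb R^l$, $k<l$, choose a singular value decomposition $z=\sum_{i\le k}\sigma_iu_iv_i^T$ with $y_0=\sum_iu_iv_i^T$. Then
$$g(y)=\sum_i\sigma_i(1-u_i^Tyv_i),$$
so $\kappa(z)$ is the smallest singular value $\sigma_k$. Rotating $u_k$ out of the span of $u_1,\dots,u_k$ gives equality.

In all three cases,
$$\omega(z,t)\asymp\min\{1,t/\kappa(z)\}. \tag{3.2}$$
Indeed, $y'=\mathcal P(z+v)$ maximizes $\langle v,y-y_0\rangle-g(y)$. Comparison with $y_0$ gives $\kappa\|y'-y_0\|\le2\|v\|$. Conversely, take a point $y$ of equality at distance $r=\min\{1,t/(2\kappa)\}$, and let $v=t(y-y_0)/(2r)$. Then
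$$t\|y'-y_0\|/2\ge tr/2-\kappa r^2/2\ge tr/4.$$

Each of these spaces lies on a sphere, of radius $r_0$ say, about the mean of its uniform law. By invariance, that law has covariance $r_0^2I/D$. If the conditional density relative to it is at least $a>0$, then $\Sigma(x)\succeq ar_0^2I/D$, while $\|Y-\mu(X)\|\le2r_0$. Corollary 4.2 below therefore gives
$$\mathsf d\big(\widehat F_E(x),\mathcal P(G)\big)\le C_aD\sqrt{\log(2D)/N}, \tag{3.3}$$
whatever the value of the gap, including zero.

**Example 3.4.** Let $X$ be uniform on $[0,1]^2$, with center $x_0$. Let $Y\in S^1$ have conditional density $1+\langle x-x_0,y\rangle$ relative to the uniform law. Then $\mu(x)=(x-x_0)/2$, and the projection is discontinuous at $\mu(x_0)$. Even so, (3.3) holds at each $x$ with the same constant. Theorem 4.4 shows that the local minimax MISE under second-order smoothness has order $n^{-2/3}\log n$. One singular point thus makes the usual rate $n^{-2/3}$ unattainable.

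## 4. Finite sample and asymptotic properties of the estimator

The main theorem allows any design and any weights.

**Theorem 4.1.** *Let $\widetilde M\subset\mathbb R^D$ be closed, and condition on the design. Suppose that $\|y_i-\mu(x_i)\|\le R$ almost surely whenever $w_i\ne0$, and that the smallest eigenvalue $\lambda_V$ of $V$ is positive. Set*
$$B=\frac{R\max_i|w_i|}{\sqrt{\lambda_V}},\qquad \tau=\frac{\operatorname{tr}V}{\lambda_V}.$$
*There is an absolute constant $C$ such that*
$$\mathsf d\big(\widehat F_E(x),\mathcal P(G)\big)\le CB\sqrt{D\log(2\tau)}. \tag{4.1}$$

For the weights (2.2) we use a standard design condition.

**(D)** The density of $X$ on $[0,1]^m$ lies between two positive constants. The kernel is bounded, nonnegative, supported in $[-1,1]^m$ and bounded away from zero near the origin. The bandwidths satisfy $h_j\le1$.

**Corollary 4.2.** *Assume (D), fix $x\in[0,1]^m$, and suppose that $\Sigma(x')\succeq\lambda I$ throughout the kernel window, where $\lambda>0$. Distances refer to conditional laws given the design.*

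*(a) Suppose $\|Y-\mu(X)\|\le R$, and put $\gamma=R/\sqrt\lambda$. With probability at least $1-Ce^{-cN}$,*
$$\mathsf d\big(\widehat F_E(x),\mathcal P(G)\big)\le C\gamma\sqrt{\frac{D\log(2\gamma)}{N}}.$$
*The constants depend only on $m,p,K$ and the bounds on the design density.*

*(b) For a fixed model, suppose only that $\|Y\|^2$ is uniformly integrable under the conditional laws given $X=x'$, for $x'$ near $x$. If $H\to0$ and $N\to\infty$, the distance tends to zero in probability.*

**Remark 4.1.** Suppose in addition that $\mathcal P$ is continuously differentiable near $\mu(x)$, with derivative $\dot{\mathcal P}$ there, and that $\widetilde\mu\to\mu(x)$ and $NV\to\bar\Sigma$ in probability. Part (b) and Remark 2.1 give
$$\sqrt N\{\widehat F_E(x)-\mathcal P(\widetilde\mu)\}\xrightarrow{L}N(0,\dot{\mathcal P}\bar\Sigma\dot{\mathcal P}^T).$$
This is the normal limit of Lin et al. (2017), centered with the exact conditional bias. Corollary 4.2 also applies when the limit is not normal, and when no normalization yields a nondegenerate limit.

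**Remark 4.2.** Nonsingularity cannot be dropped. Let $\widetilde M$ be the boundary of $[-2,2]\times[-1,1]$, let the responses be $(\pm2,0)$ with equal probabilities, and take $w_i=1/n$. For $|t|<1$, send $(t,0)$ to $(t,1)$ if $t$ is rational and to $(t,-1)$ otherwise. Then $\widehat F_E(x)\to(0,1)$ in probability, whereas $\mathcal P(G)\to(0,-1)$.

The next result shows that (4.1) is sharp apart from its logarithmic factor.

**Theorem 4.3.** *There is an absolute $c>0$ with the following property. Let $D\ge17$, let $L\ge D^2$ be even, and put $n=DL$ and $w_i=1/n$. There are a compact smooth submanifold of $\mathbb R^D$ and conditional response laws on it for which $B=\sqrt{D/n}$, $\tau=D$, and, for every tie-breaking rule,*
$$\mathsf d\big(\widehat F_E(x),\mathcal P(G)\big)\ge cB\sqrt D=cD/\sqrt n.$$

We turn to the integrated error. Fix a model whose mean $\mu$ belongs to the Hölder class $C^\alpha([0,1]^m)$, $\alpha>0$. Set
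$$h=n^{-1/(2\alpha+m)},\qquad \epsilon_n=h^\alpha,\qquad \Omega(t)=\int_{[0,1]^m}\omega(\mu(x),t)^2\,dx.$$
Let $\mathcal U_n$ consist of the models with the same design law whose means $\mu'$ satisfy $\|\mu'-\mu\|_{C^\alpha}\le1$ and $\|\mu'-\mu\|_\infty\le\epsilon_n$. In such a model,
$$\operatorname{MISE}(\widehat T)=E\int\|\widehat T(x)-\mathcal P(\mu'(x))\|^2dx.$$

**Theorem 4.4.** *Assume (D), let $\widetilde M$ be compact, and suppose $\Sigma(x)\succeq\lambda I$ for all $x$, where $\lambda>0$. Use (2.2) with $p\ge\lceil\alpha\rceil-1$ and $H=hI$. There are $c,C>0$, independent of $n$, such that*
$$c\,\Omega(c\epsilon_n)\le\inf_{\widehat T}\sup_{\mathcal U_n}\operatorname{MISE}(\widehat T)\le\sup_{\mathcal U_n}\operatorname{MISE}(\widehat F_E)\le C\sum_{j\ge1}e^{-cj^2}\Omega(j\epsilon_n).$$
*In particular, if $\Omega(2t)\le C\Omega(t)$ for all $t>0$, the local minimax risk has order $\Omega(\epsilon_n)$, and the extrinsic estimator attains this order.*

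**Remark 4.3.** By (3.2), the doubling condition holds for every $\mu$ in Examples 3.1–3.3. The local minimax risk there has order
$$\int\min\{1,\epsilon_n^2/\kappa(\mu(x))^2\}\,dx.$$
By monotone convergence, this is of the Euclidean order $n^{-2\alpha/(2\alpha+m)}$ if and only if $1/\kappa(\mu(\cdot))$ is square integrable.

**Remark 4.4.** Let $\widetilde M$ be a compact smooth manifold of positive dimension without boundary, and suppose $\mathcal P$ is continuously differentiable near the range of $\mu$. Then $\Omega(t)\asymp\min(1,t^2)$. The upper bound is immediate. For the lower bound, let $\Pi_y$ be the tangent projector, take $v$ tangent at $y=\mathcal P(z)$ with $\|v\|\le1$, and put $y'=\mathcal P(z+v)$. Then
$$\|v\|=\|\Pi_y(z+v-y)-\Pi_{y'}(z+v-y')\|\le C\|y-y'\|.$$
Taking $\alpha=2$ shows that the rate $n^{-4/(m+4)}$ of Lin et al. (2017) is minimax, even locally, at every regular model covered by Theorem 4.4.

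## 5. Conclusion

Gaussian approximation of the extrinsic estimator holds at the rate $N^{-1/2}$ without any regularity of the response space. Geometry determines the approximating law $\mathcal P(G)$ and the attainable risk, but curvature and singularities do not enter the bound on the approximation error. We do not know whether the logarithm in (4.1) is necessary. Also, $\mathcal P(G)$ depends on the unknown $\widetilde\mu$, and we make no claim that a plug-in bootstrap is valid near singular points.

## Appendix

Throughout, $Z$ is a standard Gaussian vector, $\zeta,\zeta'$ are standard normal variables with density $\varphi$, and $\varepsilon$ is a uniform random sign. They are independent of one another and of the data. For a function $f$, write $f_\sigma(z)=Ef(z+\sigma Z)$. Constants are absolute until the end of the proof of Theorem 4.1, which rests on the following statement.

**Proposition A.1.** *Let $S$ be a finite sum of independent centered random vectors $\xi_i\in\mathbb R^D$ with $\|\xi_i\|\le B$. Suppose $\Sigma=\operatorname{Cov}S\succeq I$, and put $\tau=\operatorname{tr}\Sigma$ and $G_0\sim N(0,\Sigma)$. If $\Psi:\mathbb R^D\to\mathbb R$ is convex and $T$ is a Borel map with $T(z)\in\partial\Psi(z)$, then*
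$$\mathsf d(T(S),T(G_0))\le CB\sqrt{D\log(2\tau)}.$$

Several ingredients of the proof are borrowed. Extracting random signs from general summands is the Bernoulli decomposition (see Aizenman et al., 2009). Representing the score of a smoothed sum through resampled summands is related to Bonis (2020). The passage from Fisher information to entropy follows Barron (1986).

The first lemma bounds the cost of smoothing at every point, which is needed because $S$ may be discrete.

**Lemma A.2.** *Let $f=\phi\circ T$, where $\phi$ is a test function. There is a convex 1-Lipschitz function $\Xi$ such that $q_\sigma=\Delta\Xi_\sigma$ satisfies, for all $z$ and $\sigma>0$,*
$$|f(z)-f_\sigma(z)|\le4\sigma q_\sigma(z),\qquad \|\nabla f_\sigma(z)\|\le q_\sigma(z). \tag{A.1}$$

For later use, note that
$$q_\sigma(z)=\frac1\sigma E\langle Z,\nabla\Xi(z+\sigma Z)\rangle\in[0,\sqrt D/\sigma],\qquad Eq_s(z+tZ)=q_{\sqrt{s^2+t^2}}(z).$$

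*Proof.* Subtracting a linear function from $\Psi$ and rescaling, we may assume that $\phi$ is 1-Lipschitz and vanishes on $\{\|y\|\ge1\}$. If $\Psi$ has no subgradient of norm less than one, then $f=0$ and we take $\Xi=0$. Otherwise
$$\Xi(z)=\inf_v\{\Psi(v)+\|z-v\|\}$$
is finite, convex, 1-Lipschitz and at most $\Psi$.

If $y\in\partial\Psi(z)$ and $\|y\|\le1$, the corresponding supporting affine function also lies below $\Xi$. Hence $y\in\partial\Xi(z)$. Conversely, if $y\in\partial\Xi(z)$ and $\|y\|<1$, then
$$\Psi(v)+\|z-v\|\ge\Xi(z)+(1-\|y\|)\|z-v\|.$$
Minimizing sequences therefore tend to $z$, so $\Xi(z)=\Psi(z)$ and $y\in\partial\Psi(z)$.

It follows that for every $z$ there is $y\in\partial\Xi(z)$ with $f(z)=\phi(y)$. If $\|T(z)\|\le1$, take $y=T(z)$. If $\|T(z)\|>1$, it suffices to find a unit vector in $\partial\Xi(z)$. Given a shorter element of $\partial\Xi(z)$, the segment joining it to $T(z)$ lies in $\partial\Psi(z)$ and contains one.

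In particular, $f=\phi(\nabla\Xi)$ almost everywhere. For smooth $\Xi$ we have $\|\nabla f\|\le\|\nabla^2\Xi\|_{\rm op}\le\Delta\Xi$, which gives the second inequality in (A.1). The general case follows by mollification, since gradients of convergent convex functions converge wherever the limit is differentiable (Rockafellar, 1970, Theorem 24.5).

For the first inequality, fix $z$ and the above $y$, and put
$$\Theta(v)=\{\Xi(z+\sigma v)-\Xi(z)\}/\sigma-\langle y,v\rangle.$$
This function is convex and Lipschitz, with $\Theta\ge\Theta(0)=0$. It suffices to prove
$$E\|\nabla\Theta(Z)\|\le4\nu,\qquad\text{where }\nu=E\langle Z,\nabla\Theta(Z)\rangle, \tag{A.2}$$
because $\nu=\sigma q_\sigma(z)$. Approximating by narrow mollifications of $(\Theta-1/k)_+$, we may assume that $\Theta$ is smooth with bounded Hessian.

Convexity gives $\langle v,\nabla\Theta(v)\rangle\ge\Theta(v)\ge0$, so the case $\nu=0$ is trivial. Otherwise put $a=7\nu$. By Markov's inequality,
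$$P(\Theta(Z)<a)\ge6/7>P(\zeta\le1).$$
If $\Theta(v)\ge a$, the half-space $\{w:\langle w-v,\nabla\Theta(v)\rangle\le0\}$ contains $\{\Theta<a\}$. Its Gaussian measure thus exceeds $P(\zeta\le1)$, which forces $\|\nabla\Theta(v)\|\le\langle v,\nabla\Theta(v)\rangle$. Consequently $E[\|\nabla\Theta\|;\Theta\ge a]\le\nu$.

On the other hand, Gaussian integration by parts for the field $\min(\Theta,a)\nabla\Theta$, together with $\Delta\Theta\ge0$, gives
$$E[\|\nabla\Theta\|^2;\Theta<a]\le E[\min(\Theta,a)\langle Z,\nabla\Theta\rangle]\le7\nu^2.$$
Since $1+\sqrt7<4$, this proves (A.2). ∎

The second lemma is an integration by parts formula in which a random sign carries all but an exponentially small part of the derivative.

**Lemma A.3.** *There are $b_0,c_1,C>0$ with the following property. For $0<b\le b_0$ and $\theta=\zeta+\varepsilon b$, there exist functions $\chi_b,\psi_b$ such that*
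$$\|\chi_b(\zeta)-1\|_{L^2}\le Cb^2,\qquad \|\psi_b(\theta)\|_{L^2}\le Cbe^{-c_1/b^2},$$
*and, for every bounded $C^1$ function $g$ with bounded derivative,*
$$bEg'(\theta)=E[\{\varepsilon\chi_b(\zeta)+\psi_b(\theta)\}g(\theta)],$$
$$|E[\psi_b(\theta)g(\theta)]|\le Cbe^{-c_1/b^2}E|g'(\theta+\zeta')|.$$

*Proof.* Let $p_b$ be the density of $\theta$, and let $\mathcal M$ be convolution with the uniform law on $[-b,b]$. By Taylor's formula, $(I-\mathcal M)g=-(b^2/6)\,g''*\nu_b$ for a probability measure $\nu_b$ on $[-b,b]$. Hence $(I-\mathcal M)^jp_b$ equals $(-b^2/6)^j\varphi^{(2j)}$ convolved with a probability measure on $[-(j+1)b,(j+1)b]$.

Cauchy's estimate on a circle of radius $\sqrt k$ gives $|\varphi^{(k)}(t)|\le k^{k/2}e^{2k}e^{-2t^2/5}$. Also $2(t-s)^2/5\ge t^2/3-2s^2$. Therefore, for some $C_0\ge1$ and all $1\le j\le b^{-2}$, both $(I-\mathcal M)^jp_b$ and its derivative are bounded in absolute value by
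$$(C_0b^2j)^je^{-t^2/3}.$$

Take $j_0=\lfloor(eC_0b^2)^{-1}\rfloor$, which is at least two if $b_0$ is small. Define
$$k_b=\sum_{j=0}^{j_0-1}(I-\mathcal M)^jp_b,\qquad r_b=(I-\mathcal M)^{j_0}p_b.$$
Then $p_b=\mathcal Mk_b+r_b$. For $1\le j\le j_0$ we have $(C_0b^2j)^j\le C_0b^2je^{1-j}$. Together with $|p_b-\varphi|\le Cb^2e^{-t^2/3}$, the preceding bounds give
$$|k_b-\varphi|\le Cb^2e^{-t^2/3},\qquad |r_b|+|r_b'|\le Ce^{-c_1/b^2}e^{-t^2/3}.$$

Set $\chi_b=k_b/\varphi$ and $\psi_b=-br_b'/p_b$. The $L^2$ bounds follow because $p_b\ge c\varphi$. Moreover,
$$E[\varepsilon\chi_b(\zeta)g(\theta)]=\frac12\int k_b(t)\{g(t+b)-g(t-b)\}\,dt=b\int g'\,\mathcal Mk_b,$$
and $E[\psi_b(\theta)g(\theta)]=b\int g'r_b$. Adding these proves the identity. The last inequality follows from $(p_b*\varphi)(t)\ge ce^{-t^2/4}$. ∎

*Proof of Proposition A.1.* Since $\mathsf d\le2$, we may assume $B^2D\log(2\tau)\le c_0$ for a sufficiently small absolute $c_0$. Note that $\tau\ge D$. Fix $f=\phi\circ T$ as in Lemma A.2.

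*Step 1: random signs.* Let $m_i$ and $u_i$ be the half-sum and half-difference of two independent copies of $\xi_i$, and let $\varepsilon_i$ be independent signs. We realize $S$ and an independent copy $S'$ as
$$S=\sum_i(m_i+\varepsilon_iu_i),\qquad S'=\sum_i(m_i-\varepsilon_iu_i).$$
Write $E'$ for expectation given all $(m_i,u_i)$. Put
$$\Gamma=2\sum_iu_iu_i^T,\qquad \bar\Gamma=\Sigma^{-1/2}\Gamma\Sigma^{-1/2},\qquad \mathcal E=\{I/2\preceq\bar\Gamma\preceq2I\}.$$
Then $E\bar\Gamma=I$. Independence and $\|\Sigma^{-1/2}u_i\|\le B$ give
$$E\|\bar\Gamma-I\|_{\rm HS}^2\le2DB^2,\qquad \operatorname{Var}(\operatorname{tr}\bar\Gamma)\le2DB^2. \tag{A.3}$$

By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), a sum with mean $I$ of independent positive semidefinite $D\times D$ matrices of norm at most $2B^2$ has an eigenvalue outside $[1/2,2]$ with probability at most $2De^{-c/B^2}$. Since $2D\tau\le e^{2c_0/B^2}$, it follows that
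$$\tau P(\mathcal E^c)\le CB^4. \tag{A.4}$$

*Step 2: integration by parts.* Work on $\mathcal E$, and omit indices with $u_i=0$. The vectors $a_i=2\Gamma^{-1}u_i$ satisfy $\sum_ia_iu_i^T=I$ and
$$\sum_i\|\Sigma^{1/2}a_i\|^2=2\operatorname{tr}\bar\Gamma^{-1}\le4D,\qquad \sum_i\|\Sigma^{1/2}a_i\|\,\|u_i\|\le2\tau. \tag{A.5}$$
The second bound uses $\sum_i\|u_i\|^2\le\tau$.

For $\sigma\ge B/b_0$, set
$$W=S+\sigma Z,\qquad b_i=\|u_i\|/\sigma,\qquad \zeta_i=\langle Z,u_i\rangle/\|u_i\|,\qquad \eta_\sigma=\tau e^{-c_1\sigma^2/B^2},$$
$$A=\sum_i\varepsilon_i\chi_{b_i}(\zeta_i)a_i,\qquad A^*=\sum_i\psi_{b_i}(\zeta_i+\varepsilon_ib_i)a_i.$$
Let $U$ be a bounded $C^1$ vector field with bounded derivative. Then $\operatorname{div}U=\sum_i\partial_{u_i}\langle a_i,U\rangle$. Apply Lemma A.3 to the $i$th term, conditioning on the other signs and on the component of $Z$ orthogonal to $u_i$. This yields
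$$E'\operatorname{div}U(W)=E'\langle A+A^*,U(W)\rangle. \tag{A.6}$$

The signs are independent of $Z$, so the summands of $A$ are orthogonal in $L^2$, even though the $\zeta_i$ are dependent. Also $\sum_i\varepsilon_ia_i=\Gamma^{-1}(S-S')$. Lemma A.3 and (A.5) thus give $E'\|A\|^2\le CD$ and
$$E'\|\Sigma^{1/2}\{A-\Gamma^{-1}(S-S')\}\|^2\le\frac{CDB^4}{\sigma^4},\qquad E'\|\Sigma^{1/2}A^*\|^2\le\frac{C\eta_\sigma^2}{\sigma^2}. \tag{A.7}$$
For $A^*$ we used the triangle inequality in $L^2$. Estimating its contribution to (A.6) by the last inequality of Lemma A.3 instead gives
$$|E'\operatorname{div}U(W)|\le C\{D\,E'\|U(W)\|^2\}^{1/2}+C\eta_\sigma\sup_vE'\|\nabla U(W+v)\|_{\rm op}. \tag{A.8}$$

We shall use two smoothing scales,
$$\delta_0=C_1B\sqrt{\log(2\tau)},\qquad \delta_1=C_1B\sqrt{\log(2\tau/B)}.$$
Choose $C_1$ so large that $\eta_{\delta_1}\le B^2$ and that every $s\ge\delta_0/3$ satisfies
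$$s\ge B/b_0,\qquad C\eta_s\le1/2,\qquad D\eta_s\le e^{-c_1s^2/(2B^2)}, \tag{A.9}$$
where $C$ is the constant in (A.8). Then take $c_0$ small enough that $\delta_0\le\delta_1\le1$.

*Step 3: total variation at scale $\delta_1$.* Let $\delta_1\le\sigma\le1$, and let $p$ be the density of $W$. Put $\mathcal A=A+A^*$ on $\mathcal E$, and $\mathcal A=Z/\sigma$ on $\mathcal E^c$. By (A.6) and ordinary Gaussian integration by parts,
$$E(\mathcal A\mid W)=-\nabla\log p(W).$$

Consider $\mathcal R=\mathcal A-\Sigma^{-1}(S-S')$. Under $E'$, the vector $S-S'$ is centered with covariance $2\Gamma$. On $\mathcal E$ we therefore have
$$E'\|\Sigma^{1/2}(\Gamma^{-1}-\Sigma^{-1})(S-S')\|^2=2\operatorname{tr}\{(I-\bar\Gamma)^2\bar\Gamma^{-1}\}\le4\|\bar\Gamma-I\|_{\rm HS}^2.$$
On $\mathcal E^c$ we have $E'\|\Sigma^{1/2}\mathcal R\|^2=\tau/\sigma^2+2\operatorname{tr}\bar\Gamma$. By (A.3), (A.4) and Cauchy–Schwarz, the integral of this over $\mathcal E^c$ is at most $CB^2$. Combining these estimates with (A.3) and (A.7),
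$$E\|\Sigma^{1/2}\mathcal R\|^2\le CD(B^2+B^4\sigma^{-4}). \tag{A.10}$$

Let $\rho_\sigma(w)=\nabla\log p(w)+(\Sigma+\sigma^2I)^{-1}w$ be the score relative to $G_0+\sigma Z$. We have $E(S'\mid W)=0$, and differentiating the Gaussian convolution gives $E(S\mid W)=W+\sigma^2\nabla\log p(W)$. Hence
$$E(\mathcal R\mid W)=-(I+\sigma^2\Sigma^{-1})\rho_\sigma(W).$$
Thus the right side of (A.10) also bounds $E\|\Sigma^{1/2}\rho_\sigma(W)\|^2$, and therefore $E\|\rho_\sigma(W)\|^2$.

Let $\mathcal K(\sigma)$ be the relative entropy of $S+\sigma Z$ with respect to $G_0+\sigma Z$. De Bruijn's identity (see Barron, 1986) and the Gaussian logarithmic Sobolev inequality (Gross, 1975) state, respectively, that
$$\mathcal K'(\sigma)=-\sigma E\|\rho_\sigma(S+\sigma Z)\|^2,\qquad \mathcal K(1)\le\tfrac12E\|(\Sigma+I)^{1/2}\rho_1(S+Z)\|^2.$$
Consequently
$$\mathcal K(\delta_1)\le CDB^2+CD\int_{\delta_1}^1(B^2\sigma+B^4\sigma^{-3})\,d\sigma\le CDB^2.$$
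The relative entropy of $G_0+\delta_1Z$ with respect to $G_0$ is at most $D\delta_1^4/4$, and $\delta_1^2\le C\delta_0$. Two applications of Pinsker's inequality now give
$$|Ef_{\delta_1}(S)-Ef(G_0)|\le C\sqrt D\,\delta_0. \tag{A.11}$$

*Step 4: removing the smoothing.* By (A.4) and (A.11), it remains to show on $\mathcal E$ that
$$|E'f(S)-E'f_{\delta_1}(S)|\le C\sqrt D\,\delta_0. \tag{A.12}$$

Put $Q_\sigma=\sup_vE'q_\sigma(S+v)$, which is finite. For $\sigma\ge\delta_0/2$, apply (A.8) at scale $s=\sigma/\sqrt2$ to the translates of $U=\nabla\Xi_s$. Here $\|U\|\le1$, and convexity gives $\|\nabla U\|_{\rm op}\le\operatorname{div}U=q_s$. By (A.9) we obtain $Q_\sigma\le C\sqrt D+Q_\sigma/2$. Together with (A.1), this shows that
$$Q_\sigma\le C\sqrt D,\qquad |E'f(S)-E'f_\sigma(S)|\le C\sqrt D\,\sigma\qquad(\sigma\ge\delta_0/2). \tag{A.13}$$
If $B\ge1/\tau$, then $\delta_1\le\sqrt2\,\delta_0$, and (A.12) follows.

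Suppose now that $B<1/\tau$. For $\delta_0\le\sigma\le\delta_1$, take $s=\sigma/\sqrt2$ and $U=\nabla f_s$. Since $|f|\le1$, (A.1) gives $\|U\|\le\min(1/s,q_s)$. Hence
$$E'\|U(S+sZ)\|^2\le Q_\sigma/s\le C\sqrt D/\sigma.$$
Also, $U$ is the Gaussian smoothing of $\nabla f_{\sigma/2}$ at scale $\sigma/2$, so
$$\|\nabla U(z)\|_{\rm op}\le\frac2\sigma E\big[\|Z\|\,q_{\sigma/2}(z+\sigma Z/2)\big].$$
It follows that
$$\sup_vE'\|\nabla U(S+sZ+v)\|_{\rm op}\le\frac{2\sqrt D}{\sigma}Q_{\sqrt3\sigma/2}\le\frac{CD}{\sigma}.$$
The heat equation, (A.8) and (A.9) now yield
$$\Big|\frac d{d\sigma}E'f_\sigma(S)\Big|=\sigma|E'\operatorname{div}U(S+sZ)|\le CD^{3/4}\sigma^{1/2}+Ce^{-c_1\sigma^2/(4B^2)}.$$
The integral over $[\delta_0,\delta_1]$ is at most $CD^{3/4}\delta_1^{3/2}+CB$. Because $D\le\tau<1/B$,
$$D^{3/4}\delta_1^{3/2}\le C\sqrt D\,B\cdot B^{1/4}\log^{3/4}(2/B^2)\le C\sqrt D\,B.$$
Adding (A.13) at $\sigma=\delta_0$ proves (A.12). ∎

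*Proof of Theorem 4.1.* Apply Proposition A.1 with
$$\xi_i=\frac{w_i\{y_i-\mu(x_i)\}}{\sqrt{\lambda_V}},\qquad T(z)=\mathcal P(\widetilde\mu+\sqrt{\lambda_V}\,z).$$
By (2.3), $T(z)$ is a subgradient of the convex function $z\mapsto\Phi(\widetilde\mu+\sqrt{\lambda_V}z)/\sqrt{\lambda_V}$. ∎

*Proof of Corollary 4.2.* The rescaled covariate domain contains a cube of fixed size, with a vertex at the origin, on which $K$ is bounded below. Hence $E\Lambda\succeq cI$, uniformly in $x$ and $H$. Apply Bernstein's inequality to the entries of $\Lambda$ and to the number of points in the window. Outside an event of probability $Ce^{-cN}$, we have $\Lambda\succeq cI/2$, and the window contains at most $CN$ points. The weights then reproduce polynomials of degree $p$, so they sum to one. It follows that
$$\max_i|w_i|\le C/N,\qquad \sum_i|w_i|\le C,\qquad c/N\le\sum_iw_i^2\le C/N. \tag{A.14}$$
In case (a), this gives $B\le C\gamma/\sqrt N$ and $\tau\le\gamma^2$, so Theorem 4.1 applies.

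In case (b), $\tau$ is bounded, and the above $\xi_i$ satisfy Lindeberg's condition uniformly over designs obeying (A.14). Choose $r_n\to0$ slowly enough that
$$r_n^{-2}\sum_iE[\|\xi_i\|^2;\|\xi_i\|>r_n]\to0.$$
Replacing $\xi_i$ by $\xi_i1\{\|\xi_i\|\le r_n\}$ changes the sum with probability $o(1)$, and changes its mean and covariance by $o(1)$. The matching Gaussian law therefore changes by $o(1)$ in total variation. After centering, and rescaling by a factor tending to one, Proposition A.1 applies to the truncated sum with $B=O(r_n)$. ∎

*Proof of Theorem 4.3.* For each $j\le D$, let $L$ of the responses equal $\pm e_j$ with equal probabilities. Then $R=1$, $V=Ln^{-2}I$, $B=L^{-1/2}$ and $\tau=D$. The coordinates of $\widehat F=\widehat F(x)$ are independent, and $\|\widehat F\|\le D^{-1/2}<1/4$.

For small $t>0$, first let $\widetilde M$ consist of the points $\pm e_j$ and the points
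$$y_s=\big(ts,\sqrt{1/4-t^2\|s\|^2}\big),\qquad s\in\{-1,0,1\}^{D-1}.$$
Let $M_0$ be the set of those $y_s$ for which $s$ has a zero coordinate. Every nearest point to $\widehat F$ is a $y_s$ that maximizes $\langle\widehat F,y_s\rangle$. If $\widehat F_D>0$ and $\widehat F_j=0$ for some $j<D$, each maximizer has $s_j=0$. Since $(2L)^{-1/2}\le P(\widehat F_j=0)\le1/2$ and $L\ge D^2$, we obtain
$$P(\widehat F_E(x)\in M_0)\ge\tfrac14\big\{1-(1-(2L)^{-1/2})^{D-1}\big\}\ge cD/\sqrt L.$$

If all coordinates of $z$ are nonzero, replacing $s_j=0$ by $\operatorname{sign}z_j$ increases $\langle z,y_s\rangle$ by $t|z_j|+O(t^2)$. Hence $P(\mathcal P(G)\in M_0)\to0$ as $t\to0$.

For small $t$, the function
$$\phi(y)=\frac{(t-\operatorname{dist}(y,M_0))_+}{3t\sqrt D}$$
vanishes outside the ball of radius $3t\sqrt D$ about $e_D/2$, so it is a test function. On $\widetilde M$ it equals $1_{M_0}/(3\sqrt D)$. Fixing $t$ small gives $\mathsf d\ge c\sqrt{D/L}$.

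Finally, replace each point of $\widetilde M$ by a sufficiently small circle through it. The strict inequalities used for the finitely many values of $\widehat F$ persist, and $G$ almost surely has a unique nearest point in the finite set. The lower bound thus survives, with a smaller absolute constant. ∎

*Proof of Theorem 4.4.* *Upper bound.* Fix a model in $\mathcal U_n$ and a point $x$, and note that $N=\epsilon_n^{-2}$. On the design event giving (A.14), polynomial reproduction bounds the conditional bias by $Ch^\alpha$. Hoeffding's inequality in each coordinate then gives, conditionally on the design,
$$P(\|\widehat F(x)-\mu(x)\|\ge j\epsilon_n)\le Ce^{-cj^2}.$$
When this norm lies in $[j\epsilon_n,(j+1)\epsilon_n)$, the loss is at most $\omega(\mu(x),(j+2)\epsilon_n)^2$.

Let $j_*=\lfloor\operatorname{diam}(\widetilde M)/\epsilon_n\rfloor+1$. The exceptional design event has probability at most $Ce^{-cN}\le Ce^{-c'j_*^2}$. The loss there is at most $\omega(\mu(x),j_*\epsilon_n)^2$, because the corresponding ball contains $\widetilde M$. Summing over $j$ and integrating over $x$ proves the upper bound.

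*Lower bound.* We combine the usual cellwise testing argument (Tsybakov, 2009, Chapter 2) with a modulus of continuity, in the spirit of Donoho and Liu (1991). Take a smooth function $0\le g\le1$, supported in $(-1/2,1/2)^m$ and equal to one on $[-1/4,1/4]^m$. Put $t=c_2\epsilon_n$. For $a\in\{0,h/2\}^m$, define
$$\beta(x)=t\sum_{k\in\mathbb Z^m}\vartheta_k\,g\big((x-a)/h-k\big),$$
where the $\vartheta_k$ are independent and uniform on the unit ball of $\mathbb R^D$. Multiply the base conditional law by the density
$$1+\langle\Sigma(x)^{-1}\beta(x),y-\mu(x)\rangle.$$
For small $c_2$, this density lies in $[1/2,3/2]$. The new model has mean $\mu+\beta$ and belongs to $\mathcal U_n$.

Two such models that differ in a single $\vartheta_k$ have sample relative entropy at most $Cnt^2h^m\le C$. Their sample laws therefore have overlap $\int\min(dP,dP')\ge e^{-C}/2$ (Tsybakov, 2009, Lemma 2.6).

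Let $x$ be a point where the $k$th bump equals one. The target at $x$ is $T(\vartheta_k)$, where $T(v)=\mathcal P(\mu(x)+tv)$. Hold the other parameters fixed. By the overlap bound, the risks at $x$ under $\vartheta_k=v$ and $\vartheta_k=v'$ sum to at least $c\|T(v)-T(v')\|^2$. Averaging shows that the Bayes risk at $x$ is at least
$$cE\|T(\vartheta_k)-\bar T\|^2,\qquad \bar T=ET(\vartheta_k).$$

To bound this variance, take $\|v\|<1/2$ with $T(v)\ne\bar T$, and let $e$ be the unit vector along $T(v)-\bar T$. For $\|\vartheta-v-e/4\|\le1/8$, monotonicity (2.3) gives
$$\tfrac38\|T(\vartheta)-\bar T\|\ge\langle\vartheta-v,T(\vartheta)-\bar T\rangle\ge\langle\vartheta-v,T(v)-\bar T\rangle\ge\tfrac18\|T(v)-\bar T\|.$$
These $\vartheta$ form a set of prior probability $8^{-D}$. Taking the supremum over $v$, the Bayes risk at $x$ is at least $c\,\omega(\mu(x),t/2)^2$.

As $a$ runs through its $2^m$ values, the sets on which some bump equals one cover $[0,1]^m$. For at least one $a$, the integrated Bayes risk is therefore at least $c2^{-m}\Omega(t/2)$. ∎

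## References

Aizenman, M., Germinet, F., Klein, A. and Warzel, S. (2009). On Bernoulli decompositions for random variables, concentration bounds, and spectral localization. *Probab. Theory Related Fields* 143.

Asplund, E. (1973). Differentiability of the metric projection in finite-dimensional Euclidean space. *Proc. Amer. Math. Soc.* 38.

Barron, A. R. (1986). Entropy and the central limit theorem. *Ann. Probab.* 14.

Bentkus, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* 113.

Bhattacharya, R. and Patrangenaru, V. (2005). Large sample theory of intrinsic and extrinsic sample means on manifolds II. *Ann. Statist.* 33.

Cai, Z.-J., Yang, J.-C. and Zhang, Z.-S. (2026). Improved Berry–Esseen bounds for multivariate nonlinear statistics in convex distance. arXiv:2610.10022.

Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Related Fields* 178.

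Chen, Y. and Müller, H.-G. (2022). Uniform convergence of local Fréchet regression with applications to locating extrema and time warping for metric space valued trajectories. *Ann. Statist.* 50.

Chouaf, A. and Liu, H. (2026). Local Fréchet regression for manifold-valued random fields under spatial dependence. arXiv:2612.01607.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.

Eltzner, B. and Huckemann, S. F. (2019). A smeary central limit theorem for manifolds with application to high-dimensional spheres. *Ann. Statist.* 47.

Fang, X. and Koike, Y. (2024). Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls. *Ann. Appl. Probab.* 34.

Gross, L. (1975). Logarithmic Sobolev inequalities. *Amer. J. Math.* 97.

Hendriks, H. and Landsman, Z. (1998). Mean location and sample mean location on manifolds: asymptotics, tests, confidence regions. *J. Multivariate Anal.* 67.

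Hundrieser, S., Eltzner, B. and Huckemann, S. F. (2024). A lower bound for estimating Fréchet means. arXiv:2402.12290.

Im, C. J. and Kurisu, D. (2026). Robust local Fréchet regression: nonasymptotic theory and minimax optimality. arXiv:2610.23757.

Lin, L., St. Thomas, B., Zhu, H. and Dunson, D. B. (2017). Extrinsic local regression on manifold-valued data. *J. Amer. Statist. Assoc.* 112. Theorem numbers refer to arXiv:1508.02201.

Petersen, A. and Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *Ann. Statist.* 47.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Schötz, C. (2019). Arbitrary rates of convergence for projected and extrinsic means. arXiv:1910.11223.

Schötz, C. (2022). Nonparametric regression in nonstandard spaces. *Electron. J. Stat.* 16.

Shao, Q.-M. and Zhang, Z.-S. (2022). Berry–Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms. *Bernoulli* 28.

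Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Zhai, A. (2018). A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. *Probab. Theory Related Fields* 170.

Zhilova, M. (2026). Sharp and explicit Berry–Esseen inequalities over convex sets. arXiv:2611.13106.
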